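# Synthesis of Covert Damage-Reachable Attackers Against Unknown Supervisors Is Ackermann-Complete with Command Eavesdropping and Without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how far the decidability of covert attacker synthesis against unknown supervisors extends. Tai, Lin, Zhu and Su established it for the damage-reachable goal, assuming that controllable events are observable (normality) and that the attacker cannot read control commands. We drop normality and let the attacker read a prescribed, possibly empty, part of each command. It is then Ackermann-complete to decide whether one finite-state attacker is covert and damage-reachable against all safe supervisors consistent with a finite set of observations. The lower bound uses six events, with one compromised sensor event, one unobservable attackable event and one eavesdropped command bit. On these instances the smallest successful attackers have no primitive recursive size bound. If any of the three features is absent, the problem is solvable in elementary time. This covers the original model without normality. For the stronger damage-nonblocking goal, elementary time suffices even when all three features are present. We decide existence and construct an attacker; a maximally permissive one need not exist in this setting.

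## I. Introduction

A covert attacker tries to drive a supervised plant into a damage state without being detected beforehand. When the supervisor is known, synthesizing such an attacker is a partial-observation control problem on a finite automaton. See [4], [5] for sensor attacks and [6], [7] for actuator and combined attacks. Attackers that eavesdrop on control commands are among those treated in [6].

Lin, Tai, Zhu and Su [3] replaced knowledge of the supervisor by a finite set of observed runs. They gave an incomplete procedure for finding one attacker that works against every consistent supervisor. Tai, Lin, Zhu and Su [1], [2] obtained a complete procedure under normality, for attackers that do not see commands. It tests covertness against an automaton containing all possible supervisors and tests damage against the least permissive one. The problem thereby reduces to supervisor synthesis for a transformed plant.

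Two questions are left open in [1]: decidability without normality, and the damage-nonblocking goal. We know of no published answer to either. Eavesdropping on an unknown supervisor has since been studied for opacity, with a passive intruder [8].

We answer both questions for the existence of attackers and show where the reduction method must fail. The contributions are as follows.

- Without normality and with one eavesdropped command bit, the damage-reachable problem is Ackermann-hard over a fixed alphabet (Theorem IV.1). Hence no transformed plant computable in primitive recursive time reduces it to ordinary supervisor synthesis.
- The problem is decidable, with a matching upper bound (Theorem V.1). It is elementary if there is no eavesdropping, no sensor attack, or no unobservable attackable event (Theorem V.2). The first case is the model of [1] without normality, so the lower bound cannot do without eavesdropping.
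- The damage-nonblocking problem is elementary, with or without normality and eavesdropping (Theorem V.3). The stronger attack goal is thus much easier to decide in the worst case.

The closest techniques are those of Chatterjee and Doyen [9], [10], who proved non-elementary memory lower bounds for games against a less informed opponent. Two ideas below are theirs: histories that the opponent cannot distinguish act as counters, and sufficiently many such histories can try all moves at once. Games on multisets of tokens also occur in population control [11], and the backward computation in Section V follows [15]. Our lower bound realizes decrements and resets through the covertness requirement. Our nonblocking bound rests on a doubling argument that makes large counter values irrelevant.

Section II recalls the results we use, and Section III presents the models and problems. Section IV proves the lower bound. Section V gives the synthesis procedures, and Section VI concludes.

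## II. Preliminaries

The alphabet $\Sigma$ has subsets $\Sigma_c$ and $\Sigma_o$ of controllable and observable events, with complements $\Sigma_{uc}$ and $\Sigma_{uo}$. Normality means $\Sigma_c\subseteq\Sigma_o$ and is not assumed. The projection onto $\Sigma_o^*$ is $P_o$. The set of commands is $\Gamma=\{\gamma\mid\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$.

A map on strings is *finite-state* if its value depends only on the state reached by some deterministic finite automaton. For a finite multiset $m$, $|m|$ counts elements with multiplicity. In a reachability game on a finite graph, either one player forces the target within a bounded number of moves, or the other avoids it with a memoryless strategy.

A quantity is *elementary* if it is bounded by a tower of exponentials of fixed height in the input size. Let $F_\omega$ be the Ackermannian function of [14]. The class ACK consists of the problems decidable in time $F_\omega(f(n))$ for some primitive recursive $f$. It is unchanged by elementary overheads in running time, and ACK-hard problems are not primitive recursive [14].

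A *reset machine* has counters $1,\dots,n$ over $\mathbb N$, an initial location $\ell_0$ and a final location $\ell_f\ne\ell_0$. Each non-final location carries one instruction. It either branches nondeterministically to $\ell'$ or $\ell''$, or performs $\mathrm{inc}\,j$, $\mathrm{dec}\,j$ or $\mathrm{reset}\,j$ and moves to $\ell'$. Decrementing a zero counter is impossible. The machine *halts* if some run leads from $\ell_0$, with all counters zero, to $\ell_f$.

*Fact II.1* ([12]; see also [14]). Deciding whether a reset machine halts is ACK-hard.

This is the hardness of coverability for reset nets, put into normal form by adding locations.

For a finite set $E$, order $E\times\mathbb N^n$ by equality on $E$ and componentwise on $\mathbb N^n$. A sequence $x_0,x_1,\dots$ is *bad* if there are no $i<j$ with $x_i\le x_j$.

*Fact II.2* ([13]; [14, Sections 3.2.2 and 4.1.2]). There is a primitive recursive $f$ with the following property. For $b\ge2$, every bad sequence in which the entries of $x_i$ are at most $b^{i+1}$ has length at most $F_\omega(f(|E|+n+b))$.

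This is the length function theorem, applied with the control function $x\mapsto x^2$.

## III. Component Models Under Attack and Eavesdropping

### A. Plant and unknown supervisor

The plant is a deterministic finite automaton $G=(Q,\Sigma,\xi,q_0)$ with a set $Q_d$ of deadlocked damage states. A supervisor is a finite-state map $S:\Sigma_o^*\to\Gamma$. It is *safe* if $G\|S$ cannot reach $Q_d$.

The observations form a finite, nonempty, prefix-closed set $O\subseteq\Sigma_o^*$, given by an automaton. A *candidate* is a safe supervisor with $O\subseteq P_o(L(G\|S))$. We assume that a candidate exists.

The supervisor contains a monitor. For $X\subseteq Q$, $\gamma\in\Gamma$ and $y\in\Sigma_o$, let $X[\gamma,y]$ be the set of states reached from $X$ by strings in $(\gamma-\Sigma_o)^*y$ if $y\in\gamma$. Otherwise let it be empty.

Having received $w$, the supervisor is in a *control state* with an estimate $X$, initially $\{q_0\}$. It issues $\gamma=S(w)$ and enters a *reaction state*, where it *expects* $y$ if $X[\gamma,y]\neq\varnothing$. Receiving an expected $y$ leads to a control state with estimate $X[\gamma,y]$. Receiving any other event leads to the permanent state $\mathit{detect}$.

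### B. Closed-loop system under attack

Let $\Sigma_{s,a}\subseteq\Sigma_o$ be the compromised sensor events and $\Sigma_{c,a}\subseteq\Sigma_c$ the attackable actuator events. A state $(q,\kappa,\varphi,u)$ records the plant state, the executable events, the sensor attack phase and the supervisor state. Initially $q=q_0$, $\kappa=\Sigma_{uc}$ and $\varphi=\mathit{idle}$. The transitions are as follows.

1. If $\varphi=\mathit{idle}$ and $u$ is a control state, the supervisor issues its command $\gamma$, and $\kappa$ becomes $\gamma\cup\Sigma_{c,a}$.
2. If $\varphi=\mathit{idle}$ and $u$ is a reaction state, the plant may execute any $\sigma\in\kappa$ defined at $q$. If $\sigma\in\Sigma_o$, then $\kappa$ becomes $\Sigma_{uc}$. If $\sigma\in\Sigma_{s,a}$, then $\varphi$ becomes $\mathit{held}$. If $\sigma\in\Sigma_o-\Sigma_{s,a}$, the supervisor receives $\sigma$ and $\varphi$ becomes $\mathit{sent}$.
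3. If $\varphi=\mathit{held}$, any $\tau^\#$ with $\tau\in\Sigma_{s,a}$ may occur. The supervisor receives $\tau$ and $\varphi$ becomes $\mathit{sent}$.
4. If $\varphi\ne\mathit{idle}$, the event $\mathit{stop}$ may occur and $\varphi$ becomes $\mathit{idle}$. From $\mathit{held}$, this is a deletion.

A state is a *damage state* if $q\in Q_d$. It is *exposed* if $u=\mathit{detect}$ and $q\notin Q_d$. A *round* is the part of a run from one command to the next.

### C. Sensor-actuator attacker

Let $\Sigma_e\subseteq\Sigma_c$ be the events whose presence in a command can be read, and put $C=2^{\Sigma_e}$. The *view* of a run is obtained by erasing $\Sigma_{uo}$ and replacing each command $\gamma$ by the letter $\gamma\cap\Sigma_e$. Views are strings over
$$\Delta=\Sigma_o\cup\Sigma_{s,a}^\#\cup\{\mathit{stop}\}\cup C .$$

A *decision* $d$ is a subset of $\Sigma_{c,a}\cup\Sigma_{s,a}^\#\cup\{\mathit{stop}\}$. It allows its own members and all events outside that union. An attacker is a finite-state map $A$ from views to decisions. The system $\mathcal B(S,A)$ consists of the runs in which each event is allowed by the decision at the preceding view.

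*Definition III.1.* Against $S$, the attacker $A$ is

- *covert* if $\mathcal B(S,A)$ cannot reach an exposed state;
- *damage-reachable* if $\mathcal B(S,A)$ can reach a damage state;
- *damage-nonblocking* if every run of $\mathcal B(S,A)$ extends to a damage state.

**Problem 1.** Given $G$, $O$ and the event sets, decide whether some attacker is covert and damage-reachable against every candidate. If so, construct one. Such an attacker is called *successful*.

**Problem 2.** Do the same with damage-nonblocking in place of damage-reachable.

*Remark III.1.* Rules 1–4 spell out the product $G\|CE^A\|AC\|BT(S)^A$ of [1]. Read literally, that product also blocks unexpected events of $\Sigma_{s,a}-\Sigma_{c,a}$ in Rule 2. All our proofs hold under either convention. When $\Sigma_e=\varnothing$, command letters carry no information, because the other letters determine their positions. Our attackers are then those of [1].

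## IV. An Ackermannian Lower Bound for Covert Attacker Synthesis

### A. Main idea

By deleting a sensor event, the attacker obtains several views for one string received by the supervisor. The number of these views will represent a counter.

At each decrement, the unknown supervisor may withhold an event $e$. To cause damage in that case, the attacker must have committed one of its views a round earlier. If $e$ is enabled after all, covertness forces the attacker to abandon the committed view. Thus a successful attacker spends one view on every decrement.

### B. Construction of the plant

Fix $\Sigma=\{0,1,s,z,a,e\}$ with
$$\Sigma_o=\{0,1,s,z\},\quad \Sigma_c=\{a,e\},\quad \Sigma_{s,a}=\{s\},\quad \Sigma_{c,a}=\{a\},\quad \Sigma_e=\{e\}.\tag{1}$$

Let $M$ be a reset machine. The plant $G_M$ has states $q_0,q_{nom},q_{sink},q_d,g,g'$, and states $(\ell,r)$ for each location $\ell$ and $r\in\{0,\dots,n\}$. We identify $(\ell_f,0)$ with $q_d$ and put $Q_d=\{q_d\}$. An arrow labelled by a string denotes a path through fresh states. Unless restricted, $r$ is arbitrary.

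1. For $y\in\{0,1,s\}$: $q_0\xrightarrow{y}q_{nom}$ and $q_{nom}\xrightarrow{y}q_{nom}$.
2. $q_0\xrightarrow{a0}(\ell_0,0)$.
3. For a branch at $\ell$: $(\ell,r)\xrightarrow{0}(\ell',r)$ and $(\ell,r)\xrightarrow{1}(\ell'',r)$.
4. For $\mathrm{reset}\,j$ at $\ell$: $(\ell,r)\xrightarrow{0}(\ell',r)$ for $r\ne j$.
5. For $\mathrm{inc}\,j$ at $\ell$: $(\ell,r)\xrightarrow{0}(\ell',r)$ and $(\ell,0)\xrightarrow{s0}(\ell',j)$.
6. For $\mathrm{dec}\,j$ at $\ell$: $(\ell,r)\xrightarrow{0ea0}(\ell',r)$ and $(\ell,j)\xrightarrow{a0}g$.
7. $g\xrightarrow{a}g'$, $\;g'\xrightarrow{0}q_d$ and $g'\xrightarrow{ez}q_{sink}$.

Take any observation set $O\subseteq\{0,1,s\}^*$, for instance $\{\varepsilon\}$. By item 1, every safe supervisor is a candidate. Every supervisor also expects $0$, $1$ and $s$ as long as it has not received $z$.

The *code* of a path of $M$ starts with $0$. It continues with the chosen bit for each branch, $0$ for each increment or reset, and $00$ for each decrement. A decrement therefore takes two rounds. In runs that use item 2 and delete every $s$, the received string determines the current location and the round within its instruction.

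*Proposition IV.1.* If $M$ halts, then $G_M$ has a successful attacker.

*Proof:* Fix a halting run with code $w$. Regard each increment as creating a unit. For each decrement, choose a unit present in that counter as the one removed.

The attacker always allows $\mathit{stop}$ and never allows $s^\#$. It remembers its position in $w$ and the round in which it first saw $s$. We say that it *commits* at a decrement if that round belongs to the increment that created the removed unit. While the received string is a proper prefix of $w$, it enables $a$ exactly

- in the initial round;
- in the first round of a decrement at which it commits;
- in the second round of a decrement, unless it commits there and the command contains $e$.

Otherwise it disables $a$. This attacker is finite-state.

Only $z$ can cause detection, and $z$ requires $e$ to occur at $g'$. The state $g$ is entered only when the attacker commits. In the following round, $a$ is enabled only if $e$ is disabled. Hence the attacker is covert.

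Let $S$ be a candidate. Suppose that, along $w$, it enables $e$ in the second round of every decrement. Then the run through the states $(\ell,0)$ is allowed, since it contains no $s$ and so never commits. It reaches $q_d$.

Otherwise, take the first decrement at which $S$ withholds $e$, and let $j$ be its counter. Follow the states $(\ell,0)$ up to the increment that created the removed unit. Take $s0$ there and continue through the states $(\ell,j)$. Counter $j$ is not reset in between. At the intervening decrements, $e$ is enabled and the attacker does not commit. At the chosen decrement it commits, and $a0a0$ leads to $q_d$. ∎

*Proposition IV.2.* If $G_M$ has a successful attacker $A$ with $N$ states, then $M$ has a halting run of length at most $2^{O(N|Q|)}$.

*Proof:* We define a supervisor $S_A$ by induction on the received string $w$. Let $R(w)$ be the set of pairs (plant state, attacker state) possible when $w$ has been received and the command is about to be issued. Put
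$$S_A(w)=\begin{cases}\Sigma_{uc}\cup\{e\}&\text{if } g \text{ occurs in } R(w),\\ \Sigma_{uc}&\text{otherwise.}\end{cases}$$
This supervisor never enables $a$. It is therefore safe, and it expects exactly $0$, $1$ and $s$. The set $R(wy)$ is determined by $R(w)$ and $y$. So $S_A$ is a candidate with at most $2^{N|Q|}$ states.

The plant cannot reach $g'$ in $\mathcal B(S_A,A)$. Indeed, every command issued at $g$ contains $e$. From $g'$, the string $ez$, which $A$ cannot prevent, would lead to an exposed state.

Consequently a shortest damaging run passes through states $(\ell_0,0),\dots,(\ell_L,0)$ with $\ell_L=\ell_f$. Counting the states of $\mathcal B(S_A,A)$ gives $L\le2^{O(N|Q|)}$. It remains to show that $M$ can execute this path.

Let $w_i$ be the code of its first $i$ instructions. Let $V_r(i)$ be the set of views of runs in which $w_i$ has been received, the command is about to be issued, and the plant is at $(\ell_i,r)$. Every $s$ in these runs is deleted, because $w_i\in\{0,1\}^*$. Runs with $r=0$ contain no $s$, so $|V_0(i)|\le1$.

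Fix $j\ge1$. A view in $V_j(i+1)$ extends a view in $V_j(i)$ or, if the instruction is $\mathrm{inc}\,j$, the view in $V_0(i)$. In each case the added letters are determined by $w_{i+1}$ and $S_A$. Thus $|V_j|$ grows by at most one at $\mathrm{inc}\,j$, becomes zero at $\mathrm{reset}\,j$, and does not grow at other instructions.

Suppose the instruction at $\ell_i$ is $\mathrm{dec}\,j$. The damaging run executes $e$ after $w_i0$, so $g$ occurs in $R(w_i0)$. Some run with a view $h\in V_j(i)$ therefore continues to $g$ by $a0$. Since $g'$ is unreachable, $A$ disables $a$ in the second round of that run.

The continuations $a0$ and $0$ have the same view. Hence $A$ also blocks the path $0ea0$ after $h$, and $h$ contributes no view to $V_j(i+1)$. This gives
$$|V_j(i)|\ge1,\qquad |V_j(i+1)|\le|V_j(i)|-1 .$$
By induction on $i$, the first $i$ instructions are executable and leave counter $j$ with a value of at least $|V_j(i)|$. ∎

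*Theorem IV.1.* Problem 1 is ACK-hard for the fixed event sets (1) and $O=\{\varepsilon\}$. On the positive instances, no primitive recursive function of $|Q|$ bounds the size of a smallest successful attacker.

*Proof:* The plant $G_M$ is computable in polynomial time. The two propositions and Fact II.1 give hardness. By Proposition IV.2, a primitive recursive bound on attackers would give such a bound on shortest halting runs. Exhaustive search would then contradict Fact II.1. ∎

*Remark IV.1.* The proofs also apply to full eavesdropping, $\Sigma_e=\Sigma_c$. Longer observation does not help. If the deployed supervisor never enables $a$, all observations lie in $\{0,1,s\}^*$ and exclude no safe supervisor.

**Example IV.1.** Let $M$ be $\mathrm{inc}\,1;\mathrm{dec}\,1;\mathrm{dec}\,1$. Any known candidate can be attacked: commit the single unit at the first decrement where $e$ is withheld, if there is one. By Proposition IV.2, no attacker works for all candidates.

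Now let $M$ be $\mathrm{inc}\,1;\mathrm{inc}\,1;\mathrm{dec}\,1$. Either unit may be removed, which gives two successful attackers. Consider the candidate that always issues $\Sigma_{uc}\cup\{e\}$. An attacker allowing the runs of both would enable $a$ in both rounds of the decrement along one view, and would be exposed. So no attacker is maximally permissive in the sense of [1], that is, none of the successful attackers allows the runs of all the others.

## V. Synthesis of Covert Attackers Without Normality

### A. Main idea

Without normality, a least permissive candidate need not exist. We instead list the possible behaviours of a candidate on $O$. Outside $O$, only the eavesdropped part of a command has to be varied when testing for damage. Covertness is handled by a subset construction. Damage is handled by a game that counts the attacker's views, in which extra views never hurt.

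### B. Solution methodology

**Step 1: Construction of the universal closed loop $\mathcal P$**

A command $\gamma$ is *admissible* for $X\subseteq Q$ if no string in
$$(\gamma-\Sigma_o)^*\ \cup\ (\gamma-\Sigma_o)^*(\gamma\cap\Sigma_o)\Sigma_{uc}^*$$
leads from $X$ into $Q_d$. Since uncontrollable events are always enabled, a supervisor is safe exactly when each command it issues is admissible for its current estimate. Admissibility is preserved when $\gamma$ or $X$ shrinks. If $\gamma$ is admissible for $X$, then $\Sigma_{uc}$ is admissible for every $X[\gamma,y]$.

Let $\Theta$ be the set of maps $\theta:O\to\Gamma$ whose extension by the value $\Sigma_{uc}$ is a candidate. Define a command-nondeterministic supervisor $U$ as follows.

- Its states are control states $(\theta,w,X)$, reaction states $(\theta,w,X,\gamma)$, and $\mathit{detect}$. Here $w$ is the received string while that lies in $O$, and $\bot$ afterwards.
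- Its initial states are $(\theta,\varepsilon,\{q_0\})$ for $\theta\in\Theta$. Only reachable states are kept.
- If $w\in O$, a control state offers only $\theta(w)$. If $w=\bot$, it offers all commands admissible for $X$, which include $\Sigma_{uc}$.
- Estimates and detection are as in Section III-A.

A *resolution* from a state of $U$ is a finite-state choice of an offered command for each string subsequently received without detection.

The resolutions from initial states are exactly the candidates, up to commands that are never issued. Indeed, such a resolution issues admissible commands and agrees with some $\theta\in\Theta$ on $O$. Conversely, replacing a candidate's commands outside $O$ by $\Sigma_{uc}$ preserves safety and the estimates on $O$. Its restriction to $O$ therefore lies in $\Theta$.

An offered command is *lean* if $w\in O$ or the command is contained in $\Sigma_{uc}\cup\Sigma_e$. Every control state offers a lean command, and at most one with each view $c\in C$. Runs and resolutions are lean if all their commands are.

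Let $\mathcal P$ be the automaton of Section III-B with $U$ as supervisor. It has elementary size. Let $K_0$ be its set of initial states, and let $u(p)$ be the supervisor component of a state $p$.

An attacker *wins from* $p$ if, for every resolution from $u(p)$, it allows a run from $p$ to a damage state. Views are here counted from $p$. Write $A_h$ for the attacker $h'\mapsto A(hh')$.

*Proposition V.1.* Against all candidates, an attacker $A$ is

1. covert iff it allows no run of $\mathcal P$ from $K_0$ to an exposed state;
2. damage-reachable iff it wins from every $p\in K_0$;
3. damage-nonblocking iff $A_h$ wins from $p$ whenever an allowed run with view $h$ leads from $K_0$ to $p$.

Moreover, lean resolutions suffice in the definition of winning.

*Proof:* Every run under a candidate is a run of $\mathcal P$. Conversely, take a finite run of $\mathcal P$ from $K_0$ and a resolution from its last state. Their commands extend to a candidate by using $\theta$ on the rest of $O$ and $\Sigma_{uc}$ elsewhere. This proves 1–3.

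Given a resolution $S$, replace each command $\gamma$ issued outside $O$ by $\Sigma_{uc}\cup(\gamma\cap\Sigma_e)$. Estimates can only shrink, so the result $S^-$ is a lean resolution. A shortest damaging run under $S^-$ is undetected before its last event. Restoring the commands of $S$ preserves its view, keeps its events executable and keeps expected events expected. This gives a damaging run under $S$. ∎

**Step 2: Construction of the covert decisions**

Let $K$ be a set of states of $\mathcal P$ and $d$ a decision. Let $\mathrm{cl}_d(K)$ be the closure of $K$ under events of $\Sigma_{uo}$ allowed by $d$. For $\alpha\in\Delta$, let $\delta(K,d,\alpha)$ be the set reached from $\mathrm{cl}_d(K)$ by one allowed event with view $\alpha$. Define $\delta^-$ likewise, using only lean commands.

An attacker started at $K$ has the *beliefs* $K_\varepsilon=K$ and $K_{h\alpha}=\delta(K_h,A(h),\alpha)$.

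A *menu* is a set $\Pi$ of pairs $(K,d)$ with $K\neq\varnothing$ such that, for each of its pairs,

- $\mathrm{cl}_d(K)$ contains no exposed state;
- every nonempty $\delta(K,d,\alpha)$ lies in $\operatorname{dom}\Pi$, the set of first components of $\Pi$.

An attacker *follows* $\Pi$ from $K$ if $(K_h,A(h))\in\Pi$ whenever $K_h\neq\varnothing$. Repeatedly removing violating pairs yields the largest menu $\Pi_{cov}$ in elementary time. By Proposition V.1, an attacker is covert against all candidates iff it follows $\Pi_{cov}$ from $K_0$.

**Step 3: Construction of the token game**

Fix a menu $\Pi$. Define a morphism $\pi$ on views that erases $\Sigma_{s,a}\cup\{\mathit{stop}\}$, maps $\tau^\#$ to $\tau$, and keeps all other letters. We call $\pi(h)$ the *trace* of $h$. In a lean run, the starting state and the trace determine all commands and the supervisor state.

A *token* is a triple $(\beta,K,J)$ with a label $\beta\in\{\varepsilon\}\cup C\cup\Sigma_o$, a belief $K\in\operatorname{dom}\Pi$, and $\varnothing\ne J\subseteq K$. It stands for a view whose decision has not yet been chosen. The set $K$ serves covertness, and $J$ tracks the lean runs used to reach damage. A token is *active* if $\beta=\varepsilon$.

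Let $t=(\varepsilon,K,J)$ and $(K,d)\in\Pi$. The multiset $\mathrm{ch}(t,d)$ contains one *child*
$$\big(\pi(\alpha),\ \delta(K,d,\alpha),\ \delta^-(J,d,\alpha)\big)$$
for each $\alpha$ with $\delta^-(J,d,\alpha)\neq\varnothing$. The set $\mathrm{hit}(t,d)$ consists of all $u(p)$ such that $p\in\mathrm{cl}_d(J)$ reaches a damage state by at most one event allowed by $d$.

A *position* is a pair $(Z,m)$. Here $m$ is a multiset of tokens, and $Z$ is a set of control states or a set of reaction states of $U$. It lists the supervisor states against which damage is still required. Write $m\cdot\beta$ for the tokens of $m$ labelled $\beta$, relabelled $\varepsilon$. The position $(Z,m)$ can be derived by three rules.

- **Open.** Choose an active $t=(\varepsilon,K,J)$ in $m$ and $(K,d)\in\Pi$. The premise is $(Z-\mathrm{hit}(t,d),\ m-t+\mathrm{ch}(t,d))$.
- **Command.** If $Z$ consists of control states, the premises are $(Z\cdot c,\ m\cdot c)$ for all $c\in C$. Here $Z\cdot c$ is reached from $Z$ by lean commands with view $c$.
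- **Receive.** If $Z$ consists of reaction states, split it into disjoint sets $Z_y$, $y\in\Sigma_o$, whose members expect $y$. The premises are $(Z_y\cdot y,\ m\cdot y)$ for all $y$. Here $Z_y\cdot y$ is reached by receiving $y$.

A *derivation* is a finite tree of rule applications whose leaves have $Z=\varnothing$. Let $W_k$ be the set of positions with a derivation of height at most $k$, and let $W=\bigcup_kW_k$.

*Proposition V.2.* Let $K\in\operatorname{dom}\Pi$. Suppose that $J=K=K_0$, or that $J$ consists of one non-damage state of $K$. Some attacker following $\Pi$ from $K$ wins from every $p\in J$ iff
$$\big(u(J),\ \{(\varepsilon,K,J)\}\big)\in W .$$
From a derivation of height $k$, such an attacker can be built in time elementary in $k$ and the input. Any attacker that agrees with it on views shorter than $k$ also wins from every $p\in J$.

*Proof:* (If) Attach the view $\varepsilon$ to the initial token. When a token with view $h$ is opened, attach $h\alpha$ to its child for $\alpha$. A token passes to at most one premise of a rule. By induction on length, each view is therefore opened at most once in the whole tree.

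Let $A(h)$ be the decision with which $h$ is opened. On other views, let $A$ take a decision from $\Pi$ that depends only on the belief. The opened views form a prefix-closed set and are shorter than $k$. So $A$ is finite-state and follows $\Pi$.

A token with view $h$ has belief $K_h$. Its third component is the set reached from $J$ along $h$ by $\delta^-$. If it is active, $\pi(h)$ is the sequence of letters $c$ and $y$ on its branch.

Take $p\in J$ and a lean resolution $S$. Descend the tree while tracking the supervisor state from $u(p)$. At Command, follow the choice of $S$. At Receive, follow the part containing the tracked state. Leaves have $Z=\varnothing$, so some Open step removes the tracked state.

That step provides an allowed lean run from $J$ which reaches damage with at most one further event. The run starts at $p$, because distinct states of $J$ have distinct components $\theta$. Its commands are those of $S$, because its trace determines them. It uses only decisions at opened views. Proposition V.1 completes this direction.

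(Only if) Let $A$ be such an attacker and fix $p\in J$. Consider the following game from $u(p)$. One player chooses lean commands. The other chooses expected events and loses if none exists. The second player wins on reaching the trace of an allowed lean run from $p$ that is at most one allowed event away from damage.

This condition depends only on the set of pairs (state of $\mathcal P$, state of $A$) reached with the current trace. By the subset construction, the game is played on a finite graph.

A memoryless winning strategy for the first player would be a lean resolution with no damaging run. To see this, note that a shortest damaging run, with its last event removed, has a trace that wins for the second player. Since $A$ wins from $p$, the second player must have a winning strategy with a finite tree $T_p$ of traces.

Choose a witnessing view at every leaf of every $T_p$, and let $H$ be the prefix closure of these views. Build a derivation as follows. At trace $\rho$, open all $h\in H$ with $\pi(h)=\rho$, in order of length, using $A(h)$. Each is available, since its parent was opened at this trace or the preceding one. Then apply Command, or Receive with the split prescribed by the trees $T_p$. The state descending from $u(p)$ is removed no later than at a leaf of $T_p$. The derivation is thus finite. ∎

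**Step 4: Synthesis of the damage-reachable attacker**

**Procedure 1:**

1. Compute $\Pi=\Pi_{cov}$. Reject if $K_0\notin\operatorname{dom}\Pi$.
2. Compute the minimal elements of $W_0,W_1,\dots$ until $W_k=W_{k+1}$.
3. Accept iff $(u(K_0),\{(\varepsilon,K_0,K_0)\})\in W_k$. In that case, build the attacker of Proposition V.2.

*Theorem V.1.* Procedure 1 solves Problem 1, and the existence question is ACK-complete.

*Proof:* Adding tokens preserves derivations, so each $W_k$ is upward closed. Put $b=|\Delta|\ge2$. We claim that its minimal elements satisfy $|m|\le b^k$.

Shrink the premises of the root rule to minimal positions. For Open, keep $t$ and those tokens of the shrunken premise that $\mathrm{ch}(t,d)$ does not supply. This adds at most one token. For the other rules, keep the tokens needed by the at most $b$ premises. The claim follows by induction. Exhaustive search therefore finds the minimal elements in time elementary in $k$ and the input.

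The set $W_k$ determines $W_{k+1}$, so their equality implies $W_k=W$. As long as they differ, choose a minimal element $x_k$ of $W_{k+1}$ outside $W_k$. If $i<j$ and $x_i\le x_j$, then $x_j\in W_{i+1}\subseteq W_j$, which is impossible. The sequence is thus bad, and the entries of $x_k$ are at most $b^{k+1}$.

There are elementarily many tokens and sets $Z$. Fact II.2 now gives membership in ACK. Correctness follows from Propositions V.1 and V.2, and hardness from Theorem IV.1. ∎

*Theorem V.2.* Problem 1 is solvable in elementary time in each of the following cases:

a) $\Sigma_e=\varnothing$;

b) $\Sigma_{s,a}=\varnothing$;

c) $\Sigma_{c,a}\subseteq\Sigma_o$.

*Proof:* a) We show by induction on $k$ that minimal elements of $W_k$ satisfy $|m|\le|Z|$. Command has only one premise, and $|Z\cdot c|\le|Z|$. For Receive, the bounds for the parts $Z_y$ add up to at most $|Z|$.

For Open, shrink the premise to $(Z',m')$ with $|m'|\le|Z'|$. If $Z'\neq Z$, we need at most $|m'|+1\le|Z|$ tokens. If $m'$ shares a token with $\mathrm{ch}(t,d)$, we need at most $|m'|$. Otherwise $Z'=Z$ and $m'\le m$, and the step can be omitted.

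The distinct elements $x_k$ in the preceding proof therefore lie in a set of elementary size.

b) All states of a belief have the same phase, and $\mathit{held}$ never occurs. A token in phase $\mathit{sent}$ has at most one child, for $\mathit{stop}$. A token in phase $\mathit{idle}$ has only inactive children, with distinct labels. Hence every position arising from the initial one has at most $|\Delta|$ tokens. The game has elementary size.

c) Now $\mathrm{cl}_d$ is independent of $d$, and $\delta(K,d,\alpha)$ depends on $d$ only through whether $\alpha$ is allowed. For $K\in\operatorname{dom}\Pi_{cov}$, let $d_K$ be the union of the decisions paired with $K$. Then $(K,d_K)\in\Pi_{cov}$.

By induction on runs, the attacker playing $d_K$ at belief $K$ allows every run allowed by any covert attacker. It is therefore successful if any attacker is. It has elementary size, and the finite games in the proof of Proposition V.2 test its success. ∎

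### C. Damage-nonblocking attackers

For Problem 2, every reachable state must be winning on its own. We first express this in terms of menus, and then show that it makes counting unnecessary.

A pair $(K,d)$ is *live* if every $p\in\mathrm{cl}_d(K)$ can reach, by allowed unobservable plant events, either a damage state or a state where an allowed event with nonempty view can occur.

A *task* of a menu $\Pi$ is a pair $(K,p)$ with $K\in\operatorname{dom}\Pi$ and $p\in K$ not a damage state. Let $x_n(K,p)$ be the position with $Z=\{u(p)\}$ and $n$ copies of $(\varepsilon,K,\{p\})$. Call $\Pi$ *sufficient* if all its pairs are live and $x_1(K,p)\in W$ for every task. Here $W$ is defined from $\Pi$.

*Proposition V.3.* Problem 2 has a solution iff $K_0\in\operatorname{dom}\Pi$ for some sufficient menu $\Pi$.

*Proof:* (Only if) Given a solution $A$, the pairs $(K_h,A(h))$ with $K_h\neq\varnothing$ form a menu. By Proposition V.1, $A_h$ wins from every state of $\mathrm{cl}_{A(h)}(K_h)$. This gives liveness. Since $A_h$ follows the menu from $K_h$, Proposition V.2 gives the condition on tasks.

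(If) For each task choose an attacker $A_{K,p}$ by Proposition V.2. Let $N\ge1$ bound the heights of the derivations used.

For $(K,d)\in\Pi$ and $p\in\mathrm{cl}_d(K)$, define the *heirs* of $p$ as follows.

- If $p$ reaches damage by zero or more allowed unobservable plant events, it has no heirs.
- Otherwise, if a command is about to be issued at $p$, its heirs are its successors under lean commands.
- Otherwise, use liveness to fix one allowed path whose last event alone has nonempty view. Its endpoint is the only heir.

There is at most one heir for each letter $\alpha$, and it lies in $\delta(K,d,\alpha)$. If $A(h)=d$ and each heir is won by the corresponding $A_{h\alpha}$, then $A_h$ wins from $p$.

The attacker works in epochs. At the start of an epoch, with belief $\{p_1,\dots,p_r\}$, it puts marker $i$ on $p_i$. Each view letter moves a marker to its heir for that letter, or removes it if there is none.

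The epoch has $r$ blocks of $N$ letters. If marker $i$ is on a non-damage state $p$ at the start of block $i$, and the belief is $K$, the attacker plays $A_{K,p}$ during that block. Otherwise it takes fixed decisions from $\Pi$. It is finite-state and follows $\Pi$, so it is covert.

At the start of block $i$, the state under marker $i$ is won, by Proposition V.2. Backward induction along heirs shows that $p_i$ is won at the start of the epoch. Any state reached during an epoch is then won too, since all its iterated heirs at the start of the next epoch are won. Proposition V.1 gives nonblockingness. ∎

*Proposition V.4.* For a menu $\Pi$, the condition that $x_1(K,p)\in W$ for all tasks is decidable in elementary time. When it holds, these positions have derivations of elementary height.

*Proof:* Consider two conditions on a task.

(i) $x_n(K,p)\in W$ for some $n$.

(ii) $x_1(K,p)$ has a derivation if positions with two copies of one active token are also accepted as leaves.

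Both are necessary for $x_1(K,p)\in W$.

To decide (i), use sets of tokens in place of multisets, and let Open keep the opened token. This game has elementary size. Every multiset derivation gives a set derivation. Conversely, a set derivation of height $k$ can be carried out with $2^k$ copies of each token, by opening half of the copies at each Open step.

To decide (ii), cap all multiplicities at two. This loses nothing. At a non-leaf position, active tokens have multiplicity at most one. Copies of an inactive token are only ever activated or discarded together. This game also has elementary size.

Suppose all tasks satisfy (i) and (ii). We claim that
$$x_{2n}(K,p)\in W\text{ for all tasks}\quad\Longrightarrow\quad x_n(K,p)\in W\text{ for all tasks}.\tag{2}$$

Take a derivation from (ii). Replace each token by $n$ copies and repeat each Open step $n$ times. A leaf with $Z\neq\varnothing$ now has $Z=\{u'\}$ and at least $2n$ copies of an active token $(\varepsilon,K',J')$. All states of $J'$ have supervisor component $u'$, because they are reached from $p$ by lean runs with the trace of this leaf.

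Pick $p'\in J'$. If it is a damage state, one Open step finishes the branch. Otherwise $(K',p')$ is itself a task, so $x_{2n}(K',p')\in W$. Enlarging third components of tokens preserves derivations, since $\mathrm{hit}$ and $\delta^-$ are monotone in them. The leaf therefore lies in $W$, which proves (2).

By (i), $x_{2^k}(K,p)\in W$ for all tasks, for some elementary $k$ and with derivations of elementary height. Applying (2) $k$ times gives $x_1(K,p)\in W$. Each application adds an elementary amount to the height. ∎

*Theorem V.3.* Problem 2 is solvable in elementary time, without normality and for every $\Sigma_e\subseteq\Sigma_c$.

*Proof:* Enumerate the elementarily many menus with $K_0$ in their domain. Test liveness directly, and test the tasks by Proposition V.4. By Proposition V.3, this decides existence. The block length $N$ can be taken elementary, so the attacker is also constructed in elementary time. ∎

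*Remark V.1.* Implication (2) uses that the duplicated state is again a task that must be won. In $G_M$, a state $(\ell,j)$ with $j\ge1$ need not be winning on its own. It is useful only against supervisors that withhold $e$. This is why counters survive in Problem 1 and collapse in Problem 2.

## VI. Conclusions

The existence of covert attackers against unknown supervisors is decidable without normality, for both the damage-reachable and the damage-nonblocking goal. For the attackers of [1], both problems are elementary. With command eavesdropping, the nonblocking problem stays elementary, while the reachable problem becomes Ackermann-complete, already for one eavesdropped bit. We have not optimized the elementary bounds, and we do not determine the exact complexity of those cases.
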